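# DEFER: Federated Training at SGD Rates Without Harming a Participant, for Smoothed Client Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-free aggregation has two goals: to minimize the global objective, and never to hurt a participating client. The guarantees known to us deliver both only when the clients share a stationary point. We show that client sampling can reconcile the two goals under real heterogeneity. Our rule, DEFER, projects a reference direction onto a set of updates that lower every sampled client's loss, and carries the discarded part into the next reference.

We analyze it for smooth losses and exact client gradients of variance at most $\sigma^2$. The client population is arbitrary, except that each loss is perturbed by an independent Gaussian linear term of size $\tau$. Suppose that $m\le 2(1-\delta)d$ clients are sampled per round, where $\delta>0$ is fixed and the model dimension $d$ is large. Then DEFER attains the minibatch SGD bounds for nonconvex, convex and strongly convex objectives, and $\tau$ affects only the lower-order term. For $\mu$-strongly convex losses with condition number $\kappa$, we prove that the minimax number of harmless rounds needed to reach a small error $\epsilon$ is

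$$\tilde\Theta\Big(\frac{\sigma^2}{m\mu\epsilon}+\kappa\,\frac{m\sigma^2}{\tau^2}\Big),$$

when $\kappa\ge2$, $\tau\le\sigma/2$, $2^m\ge m\sigma^2/\tau^2$ and the initial gap is at most $\sigma^2/\mu$. The threshold $2d$ is sharp: a constant factor above it, exponentially many rounds can be necessary. Below the threshold, harmless updates can also steer the model to any prescribed point, so they alone certify nothing about final fairness.

## 1 Introduction

Federated learning (FL) [1] minimizes the average loss of many clients, a few of which are sampled in each round. When client data differ, the averaged update can raise the loss of a client that has just contributed to it. Conflict-aware methods modify the update to prevent this [2, 3, 4, 5].

Our starting point is CRAFT, by Wang, Liu and Thuerey [4]. It projects a reference direction onto the updates that have prescribed positive alignments with all participants. Its authors prove convergence of the global gradient, and leave open how the reference and the alignment targets should be chosen.

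Their theorem assumes full participation and a bounded update, which excludes lasting conflict. With one local step, their conditions are $\langle\nabla f_i,g\rangle=\rho_i\|\nabla f_i\|$ and $\|g\|\le G$. For $F=\sum_i\rho_if_i$, these give

$$\sum_i\rho_i^2\|\nabla f_i\|=\langle\nabla F,g\rangle\le G\|\nabla F\|.$$

So the global gradient can vanish only if every client gradient does. Some such restriction is unavoidable under full participation. If the model is the unique minimizer of one client's loss, every move hurts that client.

This leaves a basic question. *When clients disagree at the optimum and only some are sampled, can a server reach the optimum without ever hurting a participant, and at what cost?* We answer it for exact client gradients in a smoothed model, in which each client's loss has a small independent random linear term.

- **No harm at the SGD rate.** We give a reference and alignment targets under which no participant's loss ever increases. The rule converges for smooth objectives with bounded gradient variance, provided that conflicts can be compensated at a bounded cost $\Lambda$. The only change to the minibatch SGD bounds, beyond constants, is a factor $\Lambda$ in the lower-order term (Theorem 5.1).

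- **A sharp limit on cohort size.** For every smoothed population in high dimension, we bound $\Lambda$ whenever $m\le2(1-\delta)d$ (Theorem 5.2). This includes cohorts whose gradients are linearly dependent. If $m\ge2d/(1-\delta)$, every harmless server needs exponentially many rounds on a smoothed quadratic problem (Theorem 5.3).

- **The price and the meaning of the guarantee.** For strongly convex losses, in the parameter range given in the abstract, DEFER is optimal up to one logarithm among all harmless servers (Theorem 5.3). The same geometry lets a server reach any model through harmless updates (Theorem 5.4).

## 2 Related work

**Conflict mitigation.** FedMGDA+ [2] seeks a common descent direction, and FedFV [3] removes conflicting components. CRAFT [4] adds a reference to the pseudoinverse rule of ConFIG [6]. FedPCD [5] projects the averaged update onto alignment constraints, as GEM [7] does in continual learning. Its analysis assumes full participation and a uniform angular margin, which, as its authors note, forces every client gradient to zero. Gwardys et al. [8] distinguish alignment with transmitted updates from an actual decrease of client losses. We require the actual decrease.

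**Multi-objective optimization.** Non-conflicting rules are usually shown to reach Pareto stationarity or the Pareto front [9, 10, 11]. Such points can be far from optimal for the average loss. CAGrad [12] does optimize the average, but is not conflict-free. Quinton and Rey [10] sample objectives in each step and propose stateful aggregators as future work. To our knowledge, no earlier rule protects every sampled client and provably optimizes the average loss at the SGD rate when the clients have no common stationary point.

**Error feedback.** Carrying an unused update forward, and analyzing it through a virtual iterate, comes from gradient compression [13, 14]. That analysis assumes that a fixed fraction of every vector is transmitted. Our feasible set is bounded and depends on the current sample, so that assumption fails, and Lemma A.1 replaces it. We then use standard restart [15] and proximal [16] arguments.

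**Random separability.** The threshold $2d$ for symmetric random vectors is due to Wendel [17] and Cover [18], and Gardner [19] studied margins for random patterns. Wagner and Welzl [20] showed that symmetric densities are the hardest to separate from the origin; see also [21]. Smoothed analysis [22, 23] gives inverse-polynomial margins for perturbed feasible systems. Lemma A.2 adds to the Wagner–Welzl theorem a margin with no loss in the dimension. Theorem 5.4 is a quantitative relative of the agenda-control theorems of McKelvey [24] and Schofield [25].

## 3 Problem setup and preliminaries

### 3.1 Federated optimization

A *population* is a distribution over differentiable losses $f:\mathbb R^d\to\mathbb R$. The global objective is $F=\mathbb Ef$, with $\nabla F=\mathbb E\nabla f$.

In round $t$, a fresh cohort $\mathcal S_t$ of $m$ clients is drawn i.i.d. from the population. Theorem 5.1 also covers uniform sampling without replacement from $N$ clients, which is the setting of Theorem 5.2(c). Each participant reports $g_i^t=\nabla f_i(\theta_t)$, and $\bar g_t$ is the mean report. The server then sets $\theta_{t+1}=\theta_t-z_t$.

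**Assumption 1 (Smoothness).** Every loss is $L$-smooth, and $F^\star=\inf F>-\infty$.

**Assumption 2 (Heterogeneity).** At every $\theta$, the covariance of $\nabla f(\theta)$ has trace at most $\sigma^2$ and operator norm at most $\nu^2$.

One may always take $\nu=\sigma$.

### 3.2 Harm and compensation

Round $t$ is *harmless* if $f_i(\theta_{t+1})\le f_i(\theta_t)$ for all $i\in\mathcal S_t$. We always measure accuracy at the last deployed model. The server may not finish by jumping to a separately computed estimate.

If some participants object to a direction $v$, the server can add a sideways component that compensates them. The next condition bounds the length of this detour.

**Assumption 3 (Compensation cost $\Lambda\ge1$).** For every $\theta$ and every unit vector $v$, with probability at least $1/4$ over the cohort $\mathcal S$, there is a vector $y$ with

$$\langle y,v\rangle=1,\qquad \|y\|^2\le\Lambda,\qquad \langle\nabla f_i(\theta),y\rangle\ge\langle\nabla F(\theta),v\rangle\quad\text{for all }i\in\mathcal S.$$

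The *equality form* requires equality in the last condition. Identical clients satisfy it with $\Lambda=1$. We will prove Assumption 3 for the following populations.

**Definition (Smoothed population).** For $\tau>0$, a population is *$\tau$-smoothed* if

$$f(\theta)=f^0(\theta)+\langle\xi,\theta\rangle,\qquad \xi\sim\mathcal N(0,\tau^2I/d),$$

where the base loss $f^0$ has an arbitrary distribution and is independent of $\xi$.

The perturbation has $\mathbb E\|\xi\|^2=\tau^2$ and leaves $F$ unchanged. It models individual differences between clients. The algorithm itself adds no noise.

## 4 The DEFER framework

### 4.1 Harmless update

We let the alignment target depend on the length of the update:

$$\mathcal Z_t=\{z:\ \langle g_i^t,z\rangle\ge L\|z\|^2\ \text{ for all }i\in\mathcal S_t\}.$$

This is an intersection of closed balls and contains $0$. By smoothness, every $z\in\mathcal Z_t$ satisfies

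$$f_i(\theta_t-z)\le f_i(\theta_t)-\tfrac L2\|z\|^2\qquad\text{for all }i\in\mathcal S_t.\tag{4.1}$$

Thus every participant strictly improves whenever the model moves.

### 4.2 Choice of reference direction

CRAFT's reference is the previous update. Ours is the part of the past averaged updates that has not yet been carried out.

> **Algorithm 1: one epoch of DEFER**
>
> **Input:** model $\theta_0$, learning rate $\eta$, length $n$. Set $r_0=0$.
>
> For $t=0,\dots,n-1$:
>
> 1. Sample $\mathcal S_t$ and collect the reports $g_i^t$.
> 2. Form the reference $\hat g_t=r_t+\eta\bar g_t$.
> 3. Project: $z_t=\arg\min_{z\in\mathcal Z_t}\|z-\hat g_t\|$.
> 4. Set $\theta_{t+1}=\theta_t-z_t$ and $r_{t+1}=\hat g_t-z_t$.

Each epoch starts from the last model of the previous one. The learning rates and the random epoch lengths are given in Appendix A.1.

### 4.3 Closed-form variant

Let $A_t$ have rows $g_i^t-\bar g_t$, and put $P_t=I-A_t^\dagger A_t$ and $c_t=P_t\bar g_t/(2L)$. The updates in $\mathcal Z_t$ that align equally with all participants form the ball

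$$\{z\in\operatorname{range}P_t:\ \|z-c_t\|\le\|c_t\|\}.$$

Projecting onto this ball in step 3 gives

$$z_t=c_t+\min\Big\{1,\frac{\|c_t\|}{\|P_t\hat g_t-c_t\|}\Big\}(P_t\hat g_t-c_t),\tag{4.2}$$

with $z_t=c_t$ if the denominator vanishes.

### 4.4 Communication, memory, and computational cost

Clients are stateless and upload one vector. Between rounds, the server stores one vector besides the model. Formula (4.2) costs $O(dm^2+m^3)$ operations, like one CRAFT projection. The projection onto $\mathcal Z_t$ lies in the span of the reports and $\hat g_t$, so it is a convex program in at most $m+1$ variables.

## 5 Theoretical analysis

Throughout, $\kappa=L/\mu$, and $O(\cdot)$ hides only absolute constants.

### 5.1 Convergence

**Theorem 5.1 (Convergence without harm).** *Under Assumptions 1–3, every round of DEFER satisfies (4.1). With the schedules of Appendix A.1, its last model $\theta$ has the following guarantees.*

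*(a) If $F(\theta_0)-F^\star\le\Delta$, then $\mathbb E\|\nabla F(\theta)\|^2\le\epsilon^2$, and the number of rounds is*

$$O\Big(\frac{L\Delta\sigma^2}{m\epsilon^4}+\frac{\Lambda L\Delta}{\epsilon^2}\Big).$$

*(b) If $F$ is convex and has a minimizer within distance $D$ of $\theta_0$, then $\mathbb EF(\theta)-F^\star\le\epsilon$, and the number of rounds is at most*

$$\frac{8\sigma^2D^2}{m\epsilon^2}+\frac{36\Lambda LD^2}{\epsilon}.$$

*(c) If $F$ is $\mu$-strongly convex, $F(\theta_0)-F^\star\le\Delta$ and $\epsilon<\Delta$, then $\mathbb EF(\theta)-F^\star\le\epsilon$, and the number of rounds is at most*

$$\frac{128\sigma^2}{m\mu\epsilon}+144\Lambda\kappa\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil .$$

*Under the equality form of Assumption 3, the same statements hold for the closed-form rule (4.2).*

The first term of each bound is that of unconstrained minibatch SGD, including the linear speedup in $m$.

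### 5.2 Compensation in smoothed populations

Fix a sufficiently large absolute constant $C_0$. For $0<\delta<1$, consider the range

$$m\le2(1-\delta)d,\qquad d\ge C_0\,\delta^{-2}\log(2/\delta).\tag{5.1}$$

**Theorem 5.2 (Compensation cost).** *Consider a $\tau$-smoothed population satisfying Assumptions 1 and 2.*

*(a) Under (5.1), Assumption 3 holds with*

$$\Lambda=1+\frac{1800\,m\nu^2}{\delta^2\tau^2}.$$

*(b) If $m\le d-3$, its equality form holds with*

$$\Lambda=1+\frac{2d}{d-m-2}\cdot\frac{m\nu^2}{\tau^2}.$$

*(c) Assume (5.1), and let the base gradients have norm at most $G\ge\tau$ on a ball $B$ of radius $R$. Draw*

$$N\ge C_1\,\frac{m}{\delta^2}\log\frac{2m(G+LR)}{\delta\tau}$$

*clients once, where $C_1$ is a large absolute constant. Center their perturbations, so that $f_i=f_i^0+\langle\xi_i-\bar\xi,\cdot\rangle$. With probability at least $1-2e^{-d}$, this finite federation, sampled without replacement, satisfies Assumption 3 at every $\theta\in B$ with $\Lambda=1+14400\,m\nu^2/(\delta\tau)^2$. Here $F$ and $\nu$ refer to the finite federation.*

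For fixed $\delta$, part (a) gives $\Lambda=O(1)$ when heterogeneity is spread over enough directions that $\nu^2=O(\tau^2/m)$. In that case all the bounds of Theorem 5.1 match minibatch SGD up to constants.

### 5.3 Optimality and the cohort threshold

Let $\mathcal C$ be the class of $\tau$-smoothed populations with $L$-smooth, $\mu$-strongly convex losses, gradient variance at most $\sigma^2$, and $F(0)-F^\star\le\sigma^2/\mu$.

A server starts at $\theta_0=0$ and sees the participants' losses and gradients at the current model. Its memory, computation and randomness are unrestricted. Call it *harmless* if, on every population in $\mathcal C$, all its rounds are almost surely harmless. Let $T^\star(\epsilon)$ be the least $T$ for which some harmless server achieves $\mathbb EF(\theta_T)-F^\star\le\epsilon$ throughout $\mathcal C$.

**Theorem 5.3 (Minimax complexity).** *Let $\kappa\ge2$, $\tau\le\sigma/2$, $\epsilon\le\sigma^2/(32\mu)$ and $0<\delta<1$.*

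*(a) Under (5.1),*

$$T^\star(\epsilon)=O\Big(\frac{\sigma^2}{m\mu\epsilon}+\frac{\kappa m\sigma^2}{\delta^2\tau^2}\log\frac{\sigma^2}{\mu\epsilon}\Big).$$

*(b) For all $m$ and $d$,*

$$T^\star(\epsilon)\ge\max\Big\{\frac{\sigma^2}{128\,m\mu\epsilon},\ \frac{\kappa}{160}\min\Big(\frac{m\sigma^2}{\tau^2},\,2^m\Big)\Big\}.$$

*(c) If $m\ge2d/(1-\delta)$ and $\epsilon\le\delta^2\tau^2/(16\mu d)$, then*

$$T^\star(\epsilon)\ge\tfrac12e^{\delta^2m/8}.$$

*This last bound holds even for a server that knows the population.*

For fixed $\delta$ and $2^m\ge m\sigma^2/\tau^2$, parts (a) and (b) match up to the logarithm. Larger cohorts reduce the statistical term but increase the cost of consent. The dependence on $\kappa$ cannot be accelerated to $\sqrt\kappa$.

To see the threshold, fix $\kappa$, $\sigma/\tau$ and $\delta$, and take $\epsilon=\delta^2\tau^2/(16\mu d)$. Then $T^\star$ is at most of order $d\log d$ for $m\le2(1-\delta)d$. It is at least exponential in $d$ for $m\ge2d/(1-\delta)$.

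### 5.4 What harmless rounds do not guarantee

**Theorem 5.4 (Every model is reachable).** *Consider a $\tau$-smoothed population satisfying Assumptions 1 and 2, and assume (5.1). Fix any $x\in\mathbb R^d$, and put*

$$D=\|\theta_0-x\|,\qquad \Lambda_x=1+\frac{1800\,m}{\delta^2\tau^2}\Big(\nu^2+\big(\|\nabla F(x)\|+2LD\big)^2\Big).$$

*Run Algorithm 1 with $\eta=0$ and $r_0=\theta_0-x$. Then every round satisfies (4.1), and*

$$\mathbb E\|\theta_t-x\|^2\le\Big(1-\frac1{4\Lambda_x}\Big)^tD^2.$$

The target $x$ may be worse than $\theta_0$ for any given client. That client's loss then rises only in rounds from which it is absent. Fairness of the final model therefore has to come from the objective that the server pursues.

## 6 Conclusions and limitations

For smoothed populations, protecting every participant is compatible with optimizing the global objective at the SGD rate, up to a cohort size of about $2d$. One reference vector suffices, and in the strongly convex regime of Theorem 5.3 no harmless server is substantially faster.

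The results use exact client gradients and a known smoothness bound, and do not cover multiple local steps. The schedules depend on problem parameters, including $\Lambda$. We prove optimality only for strongly convex losses, and the second bound in Theorem 5.3(b) uses the requirement that harm has probability zero. The finite-federation result holds on a ball, and neither the constants nor the empirical performance of DEFER have been studied.

## Appendix A: Technical details of the theoretical analysis

Sections A.1–A.4 prove Theorems 5.1–5.4 in order.

### A.1 Convergence analysis

**Sketch of the proof.** The virtual model $x_t=\theta_t-r_t$ follows the unconstrained recursion $x_{t+1}=x_t-\eta\bar g_t$. Its lag behind the real model produces an error proportional to $\langle\nabla F(\theta_t),r_t\rangle$. This error is positive only when $r_t$ is a descent direction for $F$. In that case Assumption 3 supplies a harmless step that cancels it.

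**Lemma A.1 (One-round inequality).** *Suppose that Assumptions 1–3 hold and $0<\eta\le1/(8\Lambda L)$. Fix $u\in\mathbb R^d$, and set $\Phi_t=\|x_t-u\|^2+\|r_t\|^2$ and $\nabla_t=\nabla F(\theta_t)$. Conditionally on the past,*

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-2\eta\langle\nabla_t,\theta_t-u\rangle+18\Lambda\eta^2\|\nabla_t\|^2+\frac{2\eta^2\sigma^2}{m}.\tag{A.1}$$

*Proof.* Let $z'\in\mathcal Z_t$ be any candidate, possibly depending on the cohort. Since $z_t$ is the projection of $\hat g_t$ and $\langle\bar g_t,z'\rangle\ge0$,

$$\|r_{t+1}\|^2\le\|r_t+\eta\bar g_t-z'\|^2\le\|r_t-z'\|^2+2\eta\langle\bar g_t,r_t\rangle+\eta^2\|\bar g_t\|^2.$$

The virtual recursion gives

$$\|x_{t+1}-u\|^2=\|x_t-u\|^2-2\eta\langle\bar g_t,\theta_t-u\rangle+2\eta\langle\bar g_t,r_t\rangle+\eta^2\|\bar g_t\|^2.$$

Add these and use $\mathbb E_t\bar g_t=\nabla_t$ and $\mathbb E_t\|\bar g_t\|^2\le\|\nabla_t\|^2+\sigma^2/m$. Since $\Lambda\ge1$, it remains to choose $z'$ so that

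$$4\eta\langle\nabla_t,r_t\rangle+\mathbb E_t\|r_t-z'\|^2-\|r_t\|^2\le16\Lambda\eta^2\|\nabla_t\|^2.\tag{A.2}$$

If $\langle\nabla_t,r_t\rangle\le0$, take $z'=0$.

Otherwise let $v=r_t/\|r_t\|$ and $a=\langle\nabla_t,v\rangle>0$. Let $p\ge1/4$ be the probability that the vector $y$ of Assumption 3 exists, and put $s=2\eta a/p\le8\eta a$. Take $z'=sy$ for the shortest such $y$, and $z'=0$ when there is none. This candidate is feasible, because

$$L\|sy\|^2\le8\eta L\Lambda\cdot sa\le sa\le\langle g_i^t,sy\rangle.$$

Since $\langle r_t,y\rangle=\|r_t\|$,

$$\mathbb E_t\|r_t-z'\|^2-\|r_t\|^2\le-2ps\|r_t\|+ps^2\Lambda\le-4\eta\langle\nabla_t,r_t\rangle+16\Lambda\eta^2a^2.$$

This proves (A.2). Under the equality form, $z'$ aligns equally with all participants, so the proof also applies to (4.2). ∎

**Proof of Theorem 5.1.** Property (4.1) holds because $z_t\in\mathcal Z_t$. All epoch lengths below are drawn independently of the cohorts.

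*Convex case.* Let $u$ be the given minimizer, and set

$$\eta=\min\Big\{\frac1{18\Lambda L},\frac{m\epsilon}{4\sigma^2}\Big\},\qquad T=\Big\lceil\frac{2D^2}{\eta\epsilon}\Big\rceil.$$

Convexity and smoothness give $\|\nabla_t\|^2\le L\langle\nabla_t,\theta_t-u\rangle$ and $\langle\nabla_t,\theta_t-u\rangle\ge F(\theta_t)-F^\star$. Hence (A.1) becomes

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\big(F(\theta_t)-F^\star\big)+2\eta^2\sigma^2/m.$$

Run one epoch whose length $n$ is uniform on $\{0,\dots,T-1\}$. Telescoping yields

$$\mathbb EF(\theta_n)-F^\star\le\frac{D^2}{\eta T}+\frac{2\eta\sigma^2}m\le\epsilon.$$

The bound $n\le2D^2/(\eta\epsilon)$ proves (b). For a random starting point, the argument needs only $\mathbb E\|\theta_0-u\|^2\le D^2$.

*Strongly convex case.* Let $\Delta_k=2^{-k}\Delta$ for $0\le k<\lceil\log_2(\Delta/\epsilon)\rceil$. If epoch $k$ starts with expected gap at most $\Delta_k$, apply (b) with $D^2=2\Delta_k/\mu$ and accuracy $\Delta_k/2$. This takes at most $144\Lambda\kappa+64\sigma^2/(m\mu\Delta_k)$ rounds. Summing with $\sum_k1/\Delta_k\le2/\epsilon$ proves (c).

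*Nonconvex case.* Set

$$\eta=\min\Big\{\frac1{540\Lambda L},\frac{m\epsilon^2}{40L\sigma^2}\Big\},\qquad\beta=1+3\eta L,\qquad T=\Big\lceil\frac1{\eta L}\Big\rceil.$$

Consider one epoch, conditionally on its starting point $\theta_0$. Smoothness gives

$$\begin{aligned}\langle\nabla_t,\theta_t-u\rangle&\ge F(\theta_t)-F(u)-\tfrac L2\|\theta_t-u\|^2,\\ \|\nabla_t\|^2&\le2\|\nabla F(u)\|^2+2L^2\|\theta_t-u\|^2.\end{aligned}$$

Also $\|\theta_t-u\|^2\le2\Phi_t$ and $18\Lambda\eta\le1/(30L)$. Substituting into (A.1),

$$\mathbb E_t\Phi_{t+1}\le\beta\Phi_t-2\eta\big(F(\theta_t)-A\big),\qquad A=F(u)+\frac{\|\nabla F(u)\|^2}{30L}+\frac{\eta\sigma^2}m.$$

Since $\beta^T\ge4$, we have $W:=\sum_{t<T}\beta^{-t-1}\ge1/(4\eta L)$. Draw the length $n\in\{0,\dots,T-1\}$ with probabilities $\beta^{-n-1}/W$. Multiplying the recursion by $\beta^{-t-1}$ and summing gives

$$\mathbb EF(\theta_n)\le A+\frac{\Phi_0}{2\eta W}\le A+2L\|\theta_0-u\|^2.$$

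Choose $u=\theta_0-\nabla_0/(5L)$. Then $F(u)+2L\|\theta_0-u\|^2\le F(\theta_0)-\|\nabla_0\|^2/(10L)$ and $\|\nabla F(u)\|\le\frac65\|\nabla_0\|$. Therefore

$$\mathbb EF(\theta_n)\le F(\theta_0)-\frac{\|\nabla_0\|^2}{20L}+\frac{\eta\sigma^2}m.$$

Let $\theta^{(k)}$ be the model after $k$ such epochs, and let $K=\lceil40L\Delta/\epsilon^2\rceil$. Then

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta^{(k)})\|^2\le\frac{20L\Delta}K+\frac{20L\eta\sigma^2}m\le\epsilon^2.$$

Stop after a number of epochs that is uniform on $\{0,\dots,K-1\}$. This uses at most $(K-1)(T-1)\le40\Delta/(\eta\epsilon^2)$ rounds, which proves (a). ∎

### A.2 Feasibility with a margin

We use two published results. For a set $\mathcal K$ of unit vectors, let $\omega(\mathcal K)=\mathbb E\sup_{w\in\mathcal K}\langle\zeta,w\rangle$, where $\zeta$ is standard Gaussian, and put $\omega(\emptyset)=-\infty$. The unit sphere of $\mathbb R^j$ has $\sqrt j-1\le\omega\le\sqrt j$.

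**Wendel [17]; Wagner and Welzl [20].** If $X_1,\dots,X_j$ are i.i.d. with a density on $\mathbb R^n$, then

$$\mathbb P\big(0\in\operatorname{conv}\{X_1,\dots,X_j\}\big)\le\mathbb P\big(\operatorname{Bin}(j-1,\tfrac12)\ge n\big).\tag{A.3}$$

Equality holds if the density is symmetric about $0$.

**Gordon [26], with Gaussian concentration.** Let $\mathcal K_1,\mathcal K_2$ be nonempty closed sets of unit vectors, and let $Y$ be a standard Gaussian matrix of matching size. For $t\ge0$, with probability at least $1-e^{-t^2/2}$,

$$\min_{x\in\mathcal K_1}\max_{y\in\mathcal K_2}\langle x,Yy\rangle\ge\omega(\mathcal K_2)-\omega(\mathcal K_1)-t.\tag{A.4}$$

For a matrix $M$ with rows $g_1,\dots,g_m$ and a unit vector $v$, define the margin

$$\gamma(M,v)=\min\big\{\|(I-vv^\top)M^\top\lambda\|:\ \lambda\ge0,\ \|\lambda\|=1\big\}.$$

For $\gamma_0>0$, the inequality $\gamma(M,v)\ge\gamma_0$ is equivalent to

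$$\text{for every }b\in\mathbb R^m\text{ there is }w\perp v\text{ with }Mw\ge b\text{ and }\|w\|\le\|b\|/\gamma_0.\tag{A.5}$$

Indeed, (A.5) with $b=\lambda$ gives $1\le\langle M^\top\lambda,w\rangle$, which bounds the margin. Conversely, suppose that $\gamma(M,v)\ge\gamma_0$. For each $\lambda$ in the probability simplex, some $w\perp v$ with $\|w\|\le\|b\|/\gamma_0$ has $\langle\lambda,Mw\rangle\ge\|\lambda\|\|b\|\ge\langle\lambda,b\rangle$. The minimax theorem gives one $w$ that works for all $\lambda$.

**Lemma A.2 (Margin below capacity).** *Let $g_i=h_i+\xi_i$ be i.i.d., where $h_i$ has any distribution and $\xi_i\sim\mathcal N(0,\tau^2I/d)$ is independent of it. Under (5.1), for every unit vector $v$,*

$$\mathbb P\big(\gamma(M,v)<\delta\tau/30\big)\le e^{-\delta^2d/1000}.$$

**Sketch of the proof.** We compensate one small group of clients at a time, using only directions that conflict with nobody outside the group. By (A.3), these directions meet a random subspace of large codimension, so they form a wide cone. The group's own perturbations are independent of this cone, and map it onto the space of all compensation patterns.

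*Proof.* Put $\ell=\lfloor\delta d/5\rfloor$. For large $C_0$ we have $\ell\ge\max\{\delta d/10,10^4\}$. Partition the clients into $k\le21/\delta$ groups of size at most $\ell$.

Fix a group $J$ and condition on $(h_i)_{i\in J}$. Choose a subspace $V$ of dimension $d-1-\ell$ orthogonal to $v$ and to these $h_i$. Define

$$\mathcal K=\{w\in V:\ \|w\|=1,\ \langle g_i,w\rangle\ge0\text{ for all }i\notin J\}.$$

*Step 1: $\mathcal K$ is wide.* Let $Y:V\to\mathbb R^{3\ell}$ be an independent standard Gaussian map. Its kernel has dimension $n=d-1-4\ell$, and

$$n-m/2\ge\delta d/5-1\ge\delta d/10.$$

Given $Y$, the projections of the $g_i$, $i\notin J$, onto $\ker Y$ are i.i.d. with a density. If their convex hull misses $0$, a separating direction lies in $\mathcal K\cap\ker Y$. By (A.3) and Hoeffding's inequality,

$$\mathbb P(\mathcal K\cap\ker Y=\emptyset)\le\mathbb P\big(\operatorname{Bin}(m,\tfrac12)\ge n\big)\le e^{-\delta^2d/100}.$$

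Now condition on $\mathcal K$ instead of $Y$. Suppose that $\omega(\mathcal K)<\sqrt{3\ell}-3$. Then either $\mathcal K$ is empty, or (A.4) with $t=2$ gives $\min_{w\in\mathcal K}\|Yw\|>0$ with probability at least $1/2$. Comparing the two estimates,

$$\mathbb P\big(\omega(\mathcal K)<\sqrt{3\ell}-3\big)\le2e^{-\delta^2d/100}.$$

*Step 2: compensating $J$.* For $w\in V$ and $i\in J$ we have $\langle g_i,w\rangle=\langle\xi_i,w\rangle$. So these rows act on $V$ as $(\tau/\sqrt d)Z$, where $Z$ is standard Gaussian and independent of $\mathcal K$.

Suppose that $\omega(\mathcal K)\ge\sqrt{3\ell}-3$. By (A.4), with probability at least $1-e^{-\ell/50}$,

$$\min_{\lambda\in\mathbb R^J,\ \|\lambda\|=1}\ \max_{w\in\mathcal K}\ \langle\lambda,Zw\rangle\ge\sqrt{3\ell}-3-\sqrt\ell-\frac{\sqrt\ell}5\ge\frac{\sqrt\ell}2.$$

On this event, the compact convex set $Z(\operatorname{conv}\mathcal K)$ contains the centered ball of radius $\sqrt\ell/2$. Hence for every $b_J\in\mathbb R^J$ there is $w_J\in V$ with

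$$\langle g_i,w_J\rangle=b_i\ \ (i\in J),\qquad\langle g_i,w_J\rangle\ge0\ \ (i\notin J),\qquad\|w_J\|\le\frac2\tau\sqrt{\frac d\ell}\,\|b_J\|.$$

*Step 3: adding the groups.* For large $C_0$, the probability that any group fails is at most

$$\frac{21}\delta\big(2e^{-\delta^2d/100}+e^{-\ell/50}\big)\le e^{-\delta^2d/1000}.$$

Otherwise, for any $b$, the vector $w=\sum_Jw_J$ is orthogonal to $v$ and satisfies $Mw\ge b$. By Cauchy–Schwarz,

$$\|w\|\le\frac2\tau\sqrt{\frac{dk}\ell}\,\|b\|\le\frac{30\|b\|}{\delta\tau}.$$

This is (A.5) with $\gamma_0=\delta\tau/30$. ∎

**Proof of Theorem 5.2.** Given $\theta$ and $v$, let $M$ have rows $g_i=\nabla f_i(\theta)$, and put $b_i=\langle\nabla F(\theta)-g_i,v\rangle$. Then $\mathbb E\|b\|^2\le m\nu^2$. If $w\perp v$ and $Mw\ge b$, then $y=v+w$ meets the alignment conditions of Assumption 3, and $\|y\|^2=1+\|w\|^2$.

*(a)* Markov's inequality gives $\|b\|^2\le2m\nu^2$ with probability at least $1/2$. The failure probability in Lemma A.2 is at most $1/4$. Apply (A.5) on the intersection of the two good events.

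*(b)* Condition on the base gradients and on all $\langle\xi_i,v\rangle$. This fixes $b$. The restriction of $M$ to $v^\perp$ is then a fixed matrix plus an $m\times(d-1)$ Gaussian matrix with entries of variance $\tau^2/d$.

Left multiplication by an orthogonal matrix preserves this form, so we may assume $b=\|b\|e_1$. The shortest $w\perp v$ with $Mw=b$ has norm $\|b\|/q$, where $q$ is the distance from the first restricted row to the span of the others.

Given the other rows, $dq^2/\tau^2$ is noncentral chi-square with $d-m$ degrees of freedom. It stochastically dominates the central law, whose inverse has mean $1/(d-m-2)$. Thus

$$\mathbb E\|w\|^2\le\frac{m\nu^2d}{\tau^2(d-m-2)},$$

and Markov's inequality finishes this part.

*(c)* Fix $\theta$, $v$ and a vector $c$. Give client $i$ the row $\nabla f_i^0(\theta)+\xi_i-c$, and let $U$ be the fraction of cohorts whose margin is below $\delta\tau/30$.

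Put $k=\lfloor N/m\rfloor$ and $p_0=e^{-\delta^2d/1000}$. Following Hoeffding [27], write $U$ as an average, over permutations, of means over $k$ disjoint cohorts. Disjoint cohorts are independent, so Jensen's inequality and Lemma A.2 give $\mathbb Ee^{skU}\le(1+p_0e^s)^k$ for $s\ge0$. Taking $e^s=1/p_0$, and $C_0$ large,

$$\mathbb P(U\ge1/4)\le(2p_0^{1/4})^k\le e^{-k\delta^2d/8000}.$$

Let $\rho=\delta\tau/(180\sqrt m)$. Take a $(\rho/L)$-net of $B$, a $\rho$-net of $\{\|c\|\le2\tau\}$, and a $\rho/(12G)$-net of the unit sphere. Their product has at most $\big(C\sqrt m(G+LR)/(\delta\tau)\big)^{3d}$ points, for an absolute constant $C$. For large $C_1$, we have $U<1/4$ at all of them, except with probability $e^{-d}$. A chi-square tail bound also gives $\frac1N\sum_i\|\xi_i\|^2\le4\tau^2$, except with probability $e^{-d}$.

Fix a federation for which both events hold. Then $\|\bar\xi\|\le2\tau$, and at every $\theta\in B$ the cohort average of $\|M\|_F^2$ is at most $9mG^2$. For any $\theta\in B$ and any $v$, each of the following fails for at most a quarter of the cohorts:

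- the margin at the net point approximating $(\theta,v,\bar\xi)$ is at least $\delta\tau/30$;
- $\|M\|_F\le6\sqrt m\,G$;
- $\|b\|^2\le4m\nu^2$.

For the remaining cohorts, passing from the net point to $(\theta,v,\bar\xi)$ changes $M(I-vv^\top)$ by at most $3\sqrt m\rho=\delta\tau/60$ in operator norm. So $\gamma(M,v)\ge\delta\tau/60$, and (A.5) gives the claim. ∎

**Interpretation for finite federations.** Suppose that the base gradients are bounded by $G$ everywhere, as in [4]. On the event above, Assumption 2 holds with $\sigma=3G$, and each step has length at most $\min_i\|g_i^t\|/L\le3\sqrt N\,G/L$. For a budget of $T$ rounds, the proof of Theorem 5.1 uses Assumption 3 only at models reachable in $O(T)$ rounds. A ball around $\theta_0$ of radius $O(\sqrt N\,GT/L)$ therefore suffices, and the required $N$ grows only logarithmically with $T$.

### A.3 Lower bounds

**Sketch of the proof.** A harmless server must allow for curvature that it has not observed, which forces a constraint of the same form as $\mathcal Z_t$. Under that constraint, the shared part of an objecting group's loss can rise only slowly. Reaching the optimum requires it to rise by order $\sigma^2/\mu$.

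**Lemma A.3 (Necessary alignment).** *Consider a $\tau$-smoothed population whose losses are $\frac\mu2\|\theta\|^2$ plus a linear function. Suppose that its variance is at most $\sigma^2/2$ and its initial gap is at most $\sigma^2/(2\mu)$. On this population, every harmless server almost surely satisfies*

$$\langle g_i^t,z_t\rangle\ge\tfrac L2\|z_t\|^2\qquad\text{for all }t\text{ and all }i\in\mathcal S_t.$$

*Proof.* For a unit vector $e$, a real $c$ and $R>0$, let

$$\psi_{e,c,R}(\theta)=(L-\mu)\int_0^{(\langle e,\theta\rangle-c)_+}\min(s,R)\,ds.$$

This function is nonnegative, convex and $(L-\mu)$-smooth, and its gradient is bounded. Let $\psi_1,\psi_2,\dots$ correspond to a countable dense set of parameters.

Modify the population as follows. Independently of everything else, a client receives the extra term $\psi_k$ with probability $\pi_k>0$, and no extra term with probability $1-\sum_k\pi_k>0$. If the $\pi_k$ are small enough, the variance and initial gap stay within the bounds of $\mathcal C$. The modified population then belongs to $\mathcal C$.

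Suppose that, on the original population, the claimed inequality fails with positive probability. When it fails, $z_t\ne0$. Take $e=-z_t/\|z_t\|$, $c=\langle e,\theta_t\rangle$ and $R>\|z_t\|$. Then

$$f_i(\theta_{t+1})+\psi_{e,c,R}(\theta_{t+1})-f_i(\theta_t)=-\langle g_i^t,z_t\rangle+\tfrac L2\|z_t\|^2>0.$$

Increase $c$ slightly and use density. Some $\psi_k$ vanishes near $\theta_t$ and still makes this difference positive. By countability, this happens with positive probability for one fixed round $t$, cohort position $i$ and index $k$.

Couple the runs on the two populations. With positive probability, independently of the original run, this participant receives $\psi_k$ and nobody else sampled through round $t$ is modified. The server then sees the same reports, takes the same step, and harms that participant. This contradicts harmlessness on $\mathcal C$. ∎

**Proof of Theorem 5.3.** Part (a) follows from Theorems 5.1(c) and 5.2(a), with $\nu=\sigma$. The server keeps its model fixed after its last epoch.

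*(b) The cost of consent.* Let $\chi$ be a fair bit, and take

$$f(\theta)=\tfrac\mu2\|\theta\|^2+\langle\xi-\sigma\chi e_1,\theta\rangle.$$

The variance is $\sigma^2/4+\tau^2\le\sigma^2/2$. The minimizer of $F$ is $\theta^\star=\sigma e_1/(2\mu)$, and the initial gap is $\sigma^2/(8\mu)$. So Lemma A.3 applies.

Let $\zeta_t$ be the average of $g_i^t-\mu\theta_t$ over the participants with $\chi=0$, or over all participants if there are none. Their number $j$ is $\operatorname{Bin}(m,\frac12)$, so

$$\mathbb E\|\zeta_t\|^2\le\tau^2\,\mathbb E\frac2{j+1}+2^{-m}\sigma^2\le\frac{4\tau^2}m+2^{-m}\sigma^2.$$

Averaging Lemma A.3 over the same participants gives $\langle\mu\theta_t+\zeta_t,z_t\rangle\ge\frac L2\|z_t\|^2$. Since $L\ge2\mu$,

$$\frac\mu2\|\theta_{t+1}\|^2-\frac\mu2\|\theta_t\|^2\le\langle\zeta_t,z_t\rangle-\frac{L-\mu}2\|z_t\|^2\le\frac{\|\zeta_t\|^2}L.$$

Accuracy $\epsilon\le\sigma^2/(32\mu)$ requires $(\mathbb E\|\theta_T-\theta^\star\|^2)^{1/2}\le\sigma/(4\mu)$. By the triangle inequality, $(\mathbb E\|\theta_T\|^2)^{1/2}\ge\sigma/(4\mu)$. Summing over rounds,

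$$\frac{\sigma^2}{32\mu}\le\frac TL\Big(\frac{4\tau^2}m+2^{-m}\sigma^2\Big).$$

This gives the second bound in (b). In particular, $T\ge1$.

*(b) The statistical cost.* This is the standard two-point argument. Let $X$ be a standard normal variable independent of $\xi$, and put $\alpha=\sigma/(4\sqrt{mT})$. Consider the two populations

$$f_\pm(\theta)=\tfrac\mu2\|\theta\|^2+\big\langle\xi-(\pm\alpha+\tfrac\sigma2X)e_1,\theta\big\rangle.$$

Both lie in $\mathcal C$, and their minimizers are $\pm\alpha e_1/\mu$. The relative entropy between their $mT$ sampled clients is at most $8mT\alpha^2/\sigma^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under one of the populations, the first coordinate of $\theta_T$ therefore fails to have the correct sign with probability at least $1/4$. The gap on that event is at least $\alpha^2/(2\mu)$. Hence $\epsilon\ge\sigma^2/(128\,m\mu T)$.

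*(c)* Fix a vector $a$ with $\|a\|=\delta\tau/(2\sqrt d)$, and take

$$f(\theta)=\tfrac\mu2\|\theta\|^2+\langle a+\xi,\theta\rangle.$$

This population lies in $\mathcal C$, and its initial gap is $\delta^2\tau^2/(8\mu d)\ge2\epsilon$.

A harmless step $z\ne0$ from $\theta=0$ needs $\langle a+\xi_i,z\rangle>0$ for all participants. So the convex hull of their reports must miss $0$. If $a$ were $0$, the equality case of (A.3) would give this event probability

$$\mathbb P\big(\operatorname{Bin}(m-1,\tfrac12)\le d-1\big)\le\exp\Big(-\frac{(m+1-2d)^2}{2(m-1)}\Big)\le e^{-\delta^2m/2}.$$

Shifting all $m$ reports by $a$ has a likelihood ratio with second moment $e^{md\|a\|^2/\tau^2}=e^{\delta^2m/4}$. By Cauchy–Schwarz, the true probability of the event is at most $e^{-\delta^2m/8}$.

Thus $\mathbb P(\theta_T\ne0)\le Te^{-\delta^2m/8}$, whatever the server knows. Halving the expected gap requires this probability to be at least $1/2$. ∎

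### A.4 Reaching an arbitrary model

**Proof of Theorem 5.4.** We have $r_t=\theta_t-x$. Since $0\in\mathcal Z_t$, the norm $\|r_t\|$ never increases, so $\|r_t\|\le D$.

Suppose that $r_t\ne0$, and put $v=r_t/\|r_t\|$ and $b_i=LD-\langle g_i^t,v\rangle$. Smoothness gives $\|\nabla F(\theta_t)\|\le\|\nabla F(x)\|+LD$. Hence

$$\mathbb E_t\|b\|^2\le m\Big(\nu^2+\big(\|\nabla F(x)\|+2LD\big)^2\Big).$$

Apply Markov's inequality, Lemma A.2 and (A.5), as in Theorem 5.2(a). With probability at least $1/4$, there is a vector $y$ with

$$\langle y,v\rangle=1,\qquad\|y\|^2\le\Lambda_x,\qquad\langle g_i^t,y\rangle\ge LD\quad\text{for all }i\in\mathcal S_t.$$

The candidate $z'=\|r_t\|y/\Lambda_x$ lies in $\mathcal Z_t$, because

$$L\|z'\|^2\le\frac{LD\|r_t\|}{\Lambda_x}\le\langle g_i^t,z'\rangle.$$

On this event, $\|r_{t+1}\|^2\le\|r_t-z'\|^2\le(1-1/\Lambda_x)\|r_t\|^2$. Taking conditional expectations and iterating proves the theorem. ∎
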